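# Who Benefits from Overfitting in Personalized Federated Learning?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In meta learning based personalized federated learning, each client obtains its model by one gradient step from a shared base model. Benign overfitting theory evaluates an interpolating base model on fresh adaptation data. The clients that trained it, however, take their step on samples it has already seen. We determine what these clients receive in linear regression with subgaussian features. For step size $\alpha$ and local covariance $Q$, overfitting multiplies the usual one-step bias by $(I+\alpha^2Q^2)^{-1}$ and also reduces the noise variance. As a result, a single step attains the minimax rate for power-law spectra, although that step is far too large for a new client and may even point uphill. Conversely, no base model whose norm is of smaller order than that of the interpolator achieves this.**

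***Index Terms*—federated learning, personalization, benign overfitting, participation gap**

## I. Introduction

Personalized federated learning (FL) lets clients with different data distributions train together and still keep different models. In the approach based on model agnostic meta learning (MAML) [2], [3], each client splits its data in two. It takes a gradient step from a base model on the training half, and the base model is fitted so that the result predicts the validation half.

An overparameterized base model can drive this validation loss to zero. Chen and Chen [1] give conditions under which the resulting overfitting is benign. Their test error uses fresh adaptation data, so it describes a client that arrives after training. For such a client, an overfitted base model can at best match the population-optimal one.

A client that took part in training is in a different position. The base model was fitted through the very gradient step that this client will take. This raises the question:

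> What personalized models does an overfitted base model give to the clients that trained it?

We answer it in the linear setting of [1]. Participants can receive much better models than the population-optimal base model would give them.

### A. Related works

a) **Personalized federated learning:** Risk bounds and formulas for overparameterized MAML appear in [1], [4]–[7]. All use fresh adaptation samples, as does the analysis of recurring tasks in [8]. Bernacchia [5] finds that a negative inner step helps during training, while the step used for adaptation stays positive.

Cheng et al. [9] do analyze participating clients. In their model the dimension is proportional to the local sample size, the base model does not interpolate, and local training runs to convergence. MAML then matches fine-tuned federated averaging. Yuan et al. [10] introduced the *participation gap* and measured it empirically. Yin et al. [11] study meta learners that memorize tasks and ignore the adaptation data. In our setting, the memorized information takes effect only through adaptation.

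b) **Benign overfitting:** We use the effective ranks and the spectral splitting of Bartlett et al. [12]. Shamir [13] shows that nearly orthogonal weak features, which let each sample be fitted separately, can change the objective that an interpolator minimizes. We apply this idea to the personalized models. Memorization is known to be necessary for optimal single-task regression in some regimes [14]. Our converse concerns one-step personalization and uses a correlation test in the style of tracing attacks [15].

### B. Our contributions

We know of no earlier characterization of the participants' models under an interpolating MAML base model.

- **C1)** We derive a dimension-free expansion of a participant's model, for step sizes of either sign and with no stability restriction. Its leading bias and variance improve on a newcomer's in every eigendirection.
- **C2)** We show that the base model remains consistent, while one step attains the minimax rate for power-law spectra.
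- **C3)** We prove that the gain requires a base model with squared norm of the order of the total sample size, which is the order attained by the interpolator.

## II. Preliminaries: Participants and newcomers

There are $M$ clients. Client $m$ holds training data $(X_m^t,y_m^t)$ and validation data $(X_m^v,y_m^v)$, each with $N$ samples in $\mathbb R^d$. We write $(X_m,y_m)$ for the two halves stacked. As in [1], the personalized model and the training loss are

$$\theta_m(\theta_0)=\theta_0+\frac{\alpha}{N}X_m^{t\top}(y_m^t-X_m^t\theta_0),\qquad \mathcal L(\theta_0)=\sum_{m=1}^M\|X_m^v\theta_m(\theta_0)-y_m^v\|^2 .\tag{1}$$

**Definition 1** (Participant and newcomer)**.** *Let $\hat\theta_0$ be the minimum norm minimizer of $\mathcal L$, and let $\hat\theta_{-m}$ be the same with client $m$ omitted. Client $m$ receives $\theta_m^{\rm in}=\theta_m(\hat\theta_0)$ as a participant and $\theta_m^{\rm out}=\theta_m(\hat\theta_{-m})$ as a newcomer.*

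We write $\|w\|_Q^2=w^\top Qw$ and $\mathbb E[Y;\mathcal G]=\mathbb E[Y\mathbf 1_{\mathcal G}]$. For a positive semidefinite matrix with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, the effective ranks are

$$r_k=\frac{\sum_{i>k}\mu_i}{\mu_{k+1}},\qquad R_k=\frac{(\sum_{i>k}\mu_i)^2}{\sum_{i>k}\mu_i^2}.$$

## III. Main Results: The gain from overfitting

### A. Model and Assumptions

**Assumption 1.** *Given the parameters $\theta_m^{\rm gt}$, all samples are independent. On client $m$, $x=V_m\Lambda_m^{1/2}z$ and $y=x^\top\theta_m^{\rm gt}+\epsilon$, where $Q_m=V_m\Lambda_mV_m^\top\succ0$ is an eigendecomposition. The entries of $z$ are independent, centered, of unit variance and $\sigma_x$-subgaussian. The noise is independent of $x$, centered and of variance $\sigma^2$.*

**Assumption 2.** *For some $Q$ and $\kappa\ge1$, we have $Q/\kappa\preceq Q_m\preceq\kappa Q$ for all $m$. Moreover $\theta_m^{\rm gt}=\bar\theta+\zeta_m$, where the $\zeta_m$ are centered, independent of each other and of the features and noise, and satisfy $\mathbb E\|\zeta_m\|_Q^2\le\Delta^2$.*

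Assumption 1 holds throughout. Theorems 1 and 3 do not need Assumption 2. The letter $c$ denotes large constants that depend only on $\sigma_x$, and also on $\kappa$ under Assumption 2. Constants in hypotheses are chosen large relative to those arising in the proofs.

The risk of a model $\theta$ on client $m$ is $\|\theta-\theta_m^{\rm gt}\|_{Q_m}^2$. Define

$$a_m=\alpha Q_m,\quad W_m=Q_m(I-a_m)^2,\quad D_m=\operatorname{tr}\big[a_m^2(I+a_m^2)^{-1}\big],\quad \delta_m=Q_m^{1/2}(\theta_m^{\rm gt}-\hat\theta_{-m}).$$

Let $S_m=Q_m^{-1/2}X_m^{t\top}X_m^tQ_m^{-1/2}/N$ and $\xi_m^t=Q_m^{-1/2}X_m^{t\top}\epsilon_m^t/N$, and define $\xi_m^v$ likewise. The two noise vectors are uncorrelated, and each has covariance $\sigma^2I/N$. By (1), for every $\theta_0$,

$$Q_m^{1/2}(\theta_m(\theta_0)-\theta_m^{\rm gt})=(I-a_mS_m)Q_m^{1/2}(\theta_0-\theta_m^{\rm gt})+a_m\xi_m^t.\tag{2}$$

Since $\mathbb ES_m=I$, the newcomer's expected risk given $\delta_m$ is at least

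$$\|(I-a_m)\delta_m\|^2+\frac{\sigma^2}{N}\operatorname{tr}a_m^2.\tag{3}$$

Finally, let $P_m$ be the orthogonal projection onto the directions that the other clients leave free, namely $\bigcap_{j\ne m}\ker\big[X_j^v(I-\frac\alpha NX_j^{t\top}X_j^t)\big]$. Put

$$C_m=Q_m^{1/2}P_mQ_m^{1/2},\qquad \eta_m=\frac{N}{R_0(C_m)}+\Big(\frac N{r_0(C_m)}\Big)^2,$$

with $\eta_m=\infty$ if $C_m=0$. Thus $\eta_m$ is small when the free directions have effective rank much larger than one client's sample size.

### B. Main results

**Theorem 1** (The participant's model)**.** *Fix $m$, condition on $\theta_m^{\rm gt}$ and the other clients' data, and drop the index $m$. Let $\alpha\in\mathbb R$, and suppose $D\le N/c$ and $\eta\le1/c$. There is an event $\mathcal G$, determined by the features and of probability at least $1-ce^{-N/c}$, such that*

$$Q^{1/2}(\theta^{\rm in}-\theta^{\rm gt})=(I+a^2)^{-1}\big[-(I-a)\delta+a\xi^t+a^2\xi^v\big]+\mathrm{rem},\tag{4}$$

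$$\mathbb E[\|\mathrm{rem}\|^2;\mathcal G]\le \frac{cD}{N}\Big(\|(I+a^2)^{-1/2}\delta\|^2+\frac{\sigma^2D}{N}\Big)+c\eta\,(\|\delta\|^2+\sigma^2).\tag{5}$$

*The leading term in (4) has second moment*

$$\|(I+a^2)^{-1}(I-a)\delta\|^2+\frac{\sigma^2}{N}\operatorname{tr}\big[a^2(I+a^2)^{-1}\big].\tag{6}$$

In an eigendirection with eigenvalue $\lambda$, (3) and (6) compare as follows.

| | Bias factor | Noise variance, in units of $\sigma^2/N$ |
|---|---|---|
| Newcomer | $1-\alpha\lambda$ | $\alpha^2\lambda^2$ |
| Participant | $\dfrac{1-\alpha\lambda}{1+\alpha^2\lambda^2}$ | $\dfrac{\alpha^2\lambda^2}{1+\alpha^2\lambda^2}$ |

The newcomer's step is unstable once $\alpha\lambda>2$. The participant's bias factor has modulus at most one for every $\alpha\ge0$, and it tends to zero as $\alpha\lambda\to\pm\infty$.

The following heuristic explains the formula and is not used in the proof. Consider one strong feature. Through the weak features, the base model can shift its apparent slope by $s$ on the client's training samples and by $s'$ on its validation samples, at a cost proportional to $s^2+s'^2$. Interpolation requires $s'-as=(1-a)\delta$. The cheapest choice has $s'=(1-a)\delta/(1+a^2)$, and $s'$ is the error that remains on new samples. The shift $s$ alters the client's gradient and so becomes a real correction to its model.

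Next we show that $\eta_m$ is small and that the base model remains accurate. Under Assumption 2, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q$, and let $\tau_k=\sum_{i>k}\lambda_i$. Let $\omega\in(0,1]$ satisfy

$$\frac1M\sum_m W_m(I+a_m^2)^{-1}\succeq\omega Q .\tag{7}$$

This quantifies the invertibility of the averaged $W_m$, which [1] also requires. One may take $\omega=1/\kappa$ if $\alpha\le0$, and $\omega=1/(5\kappa)$ if $0\le\alpha\|Q_m\|\le1/2$ for all $m$.

**Theorem 2** (The whole federation)**.** *Suppose Assumption 2 and (7) hold, $\max_mD_m\le N/c$, and $r_k(Q)\ge2MN$ for some $k$. Set*

$$\nu=\frac{k+N}{\omega^2MN}+\frac{MN}{R_k(Q)},\qquad \varepsilon=\frac{\tau_k\|\bar\theta\|^2}{\omega MN}+(\sigma^2+\Delta^2)\nu,$$

*and suppose $\nu\le1/c$. There is an event $\mathcal G$, determined by the features and of probability at least $1-cM^2e^{-N/c}-Mk\,e^{-\omega MN/(c(N+k))}$, with the following properties.*

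*(i) On $\mathcal G$, $\mathcal L(\hat\theta_0)=0$ and $\max_m\eta_m\le c\nu/M$. Moreover,*

$$\mathbb E[\|\hat\theta_0-\bar\theta\|_Q^2;\mathcal G]\le c\varepsilon,\qquad \mathbb E[\|\hat\theta_0-\bar\theta\|^2;\mathcal G]\le\|\bar\theta\|^2+\frac{cMN(\sigma^2+\Delta^2)}{\tau_k}.$$

*(ii) For every $m$, (4) holds with $Q_m^{1/2}\zeta_m$ in place of $\delta_m$, and*

$$\mathbb E[\|\mathrm{rem}\|^2;\mathcal G]\le\frac{cD_m}N\Big(\mathbb E\|(I+a_m^2)^{-1/2}Q_m^{1/2}\zeta_m\|^2+\frac{\sigma^2D_m}N\Big)+c\varepsilon .$$

For fixed $\omega$, the condition $\nu\to0$ amounts to $M\to\infty$ together with the usual effective rank conditions for benign overfitting. When $\varepsilon\to0$, the base model approaches $\bar\theta$, which is the best initialization for a newcomer at any step size. Newcomers can therefore use it with a step size of their own.

**Example 1** (Two-level spectrum)**.** *Let $Q_m=\operatorname{diag}(I_{d_1},I_{d-d_1}/d)$, let $\bar\theta$ be bounded, and let the $\zeta_m$ be unit vectors in the first block. Fix $d_1$, $\sigma$ and $\alpha\neq1$. Let $M,N\to\infty$ with $\log M=o(N)$ and $MN=o(d)$. By Theorem 2 with $k=d_1$, a participant's risk tends in probability to $(1-\alpha)^2/(1+\alpha^2)^2$. A newcomer's expected risk is at least $(1-\alpha)^2$. These values are $0.16$ and $0.25$ at $\alpha=1/2$, and about $0.008$ and $81$ at $\alpha=10$.*

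The next theorem shows that this gain requires a large base model. It covers every training method, including one that knows the true parameters.

**Theorem 3** (A large norm is necessary)**.** *Fix $\alpha$ and the $\theta_m^{\rm gt}$. Let $\theta_0^*$ minimize the population objective $\frac1M\sum_m\|\theta_0-\theta_m^{\rm gt}\|_{W_m}^2$ of [1], with minimum $\mathcal R^*$. Put $\bar a=\max_m\|a_m\|$, $\bar\tau=\max_m\operatorname{tr}Q_m$ and $\Delta_*=\max_m\|\theta_m^{\rm gt}-\theta_0^*\|_{Q_m}$. For $\pi\in(0,1)$, with probability at least $1-\pi$, all $\theta_0\in\mathbb R^d$ satisfy*

$$\Big(\frac1M\sum_m\|\theta_m(\theta_0)-\theta_m^{\rm gt}\|_{Q_m}^2\Big)^{1/2}\ge\sqrt{\mathcal R^*}-c\,\bar a\sqrt{\frac{\sigma^2+\Delta_*^2+\bar\tau\|\theta_0-\theta_0^*\|^2}{\pi MN}} .$$

Together, Theorems 2 and 3 separate the minimax rate from a constant.

**Corollary 1** (One step is minimax optimal)**.** *Fix $\beta>1$, on which constants may now depend. Under Assumption 2, let $Q_m=Q=\operatorname{diag}(i^{-\beta}+1/d)_{i\le d}$, let the noise be standard Gaussian, and let $\|\zeta_m\|\le1$. Take $M=\lceil N^{3\beta/(\beta-1)}\rceil$, $d\ge MN^2$, $\|\bar\theta\|^2\le M/N$, and $N$ large. Put $J=\lceil N^{1/(1+\beta)}\rceil$.*

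*(a) For $\alpha=\pm2/(\lambda_J+\lambda_{J+1})$, with either sign, there is a feature event $\mathcal G$ of probability $1-o(1)$ such that, for all $m$,*

$$\mathbb E[\|\theta_m^{\rm in}-\theta_m^{\rm gt}\|_Q^2;\mathcal G]\le cN^{-\beta/(1+\beta)},\qquad \mathbb E[\|\hat\theta_0-\bar\theta\|^2;\mathcal G]\le cMN .$$

*(b) For some admissible law of the $\zeta_m$, every estimator of $\theta_m^{\rm gt}$ based on all the data and on $\bar\theta$ has expected risk at least $N^{-\beta/(1+\beta)}/c$, even when the expectation is restricted to $\mathcal G$.*

*(c) For some admissible law and every step size, a newcomer's expected risk is at least $1/c$. Moreover, with probability at least $0.9$, every $\theta_0$ with $\|\theta_0-\bar\theta\|^2\le MN/c$ leaves the participants an average risk of at least $1/c$.*

### C. Proofs

We use five standard facts. Here $Z$ has $n$ rows and independent entries as in Assumption 1, and $G$ and $C\succeq0$ are fixed matrices.

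- **(F1)** If $Y$ has $n$ independent centered $s$-subgaussian rows, then $\|YG\|^2\le cs^2(\|G\|_F^2+n\|G\|^2)$ with probability at least $1-e^{-n}$. This is [16] with a net of the sphere in $\mathbb R^n$.
- **(F2)** With probability at least $1-2e^{-n}$, $\|ZCZ^\top-(\operatorname{tr}C)I\|\le c(\sqrt n\|C\|_F+n\|C\|)$. This is the Hanson–Wright inequality [17, Thm. 6.2.1] with a net.
- **(F3)** On a fixed subspace of dimension at most $n/c$, we have $\frac12\sqrt n\|f\|\le\|Zf\|\le2\sqrt n\|f\|$ with probability at least $1-2e^{-n/c}$ [17, Thm. 4.6.1].
- **(F4)** For fixed $f$, $\mathbb E\|G(Z^\top Z/n-I)f\|^2\le c\|G\|_F^2\|f\|^2/n$. This follows from independence of the rows and bounded fourth moments.
- **(F5)** Let $\Gamma_j$ be independent $k\times k$ matrices with $0\preceq\Gamma_j\preceq\ell I$ and $\sum_j\mathbb E\Gamma_j\succeq\mu I$. Then $\sum_j\Gamma_j\succeq\mu I/2$ with probability at least $1-ke^{-\mu/(8\ell)}$ [18].

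For Theorems 1 and 2 we may assume $N\ge c$. Through Lemma 4 we consider one client with $D\le N/c$, drop its index, and work in the eigenbasis $(e_i)$ of its covariance. Thus $X=ZQ^{1/2}$ and $a=\operatorname{diag}(a_i)$. Define

$$F=\frac1N aZ^{t\top},\qquad A=Z^vF,\qquad B=\begin{bmatrix}I\\A\end{bmatrix},\qquad \Pi=BB^\dagger,\qquad L=FB^\dagger .$$

If $y-X\theta_0=(u;u')$, the validation residual after the step is $u'-Au$. Hence the client's loss vanishes exactly when $y-X\theta_0\in\operatorname{range}B$. The directions that the client leaves free form $\ker[(I-\Pi)X]$.

The first step is to add one client to the federation. Let $\tau=\operatorname{tr}C$ and $K=XPX^\top=ZCZ^\top$. Given $P$, facts (F1) and (F2) show that the event

$$\mathcal F=\big\{\|K-\tau I\|\le c\tau\sqrt\eta,\ \ \|ZC\|^2\le c\tau^2\eta/N\big\}$$

has probability at least $1-3e^{-2N}$.

**Lemma 1** (Adding a client)**.** *Suppose $\eta\le1/c$ and $\mathcal F$ holds. For $r\in\mathbb R^{2N}$, let $h=h(r)$ be the shortest vector in $\operatorname{range}P$ such that $r-Xh=Bu$ for some $u$. Then $h$ is linear in $r$, and*

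$$\|h\|^2\le\frac{2\|r\|^2}\tau,\qquad\|h\|_Q^2\le\frac{c\eta}N\|r\|^2,\qquad\|Bu-\Pi r\|^2\le c\eta\|r\|^2 .$$

*Moreover, $\hat\theta_0=\hat\theta_{-m}+h(y-X\hat\theta_{-m})$, and the client's loss at $\hat\theta_0$ is zero.*

*Proof.* We have $K\succeq\tau I/2$. The shortest $h\in\operatorname{range}P$ with $Xh=s$ is $PX^\top K^{-1}s$, and its squared norm is $s^\top K^{-1}s$. Minimizing over $s=r-Bu$ is a linear least squares problem. Its solution satisfies

$$\Pi K^{-1}s=0,\qquad s^\top K^{-1}s\le r^\top K^{-1}r\le2\|r\|^2/\tau .$$

This gives the first bound, and also $\|K^{-1}s\|\le2\|r\|/\tau$. The other two bounds follow from

$$Q^{1/2}h=CZ^\top K^{-1}s,\qquad \Pi r-Bu=\Pi s=\Pi(K-\tau I)K^{-1}s .$$

The other clients' loss is minimized exactly on $\hat\theta_{-m}+\operatorname{range}P$. This set contains points where client $m$ has zero loss, so those points are the minimizers of $\mathcal L$. Since $\hat\theta_{-m}\perp\operatorname{range}P$, the shortest of them is as stated. ∎

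Let $H=\{i:|a_i|>1\}$ and let $T$ be its complement. Split $a=a_H+a_T$ and $F=F_H+F_T$ by rows accordingly. Then $|H|+\operatorname{tr}a_T^2\le2D$.

**Lemma 2** (Stability at any step size)**.** *Let $w\in\mathbb R^d$ be a function of $Z^t$. With probability at least $1-ce^{-N/c}$, all $u\in\mathbb R^N$ satisfy*

$$N\|w-Fu\|^2\le c\big(\|u\|^2+\|Z^v(w-Fu)\|^2\big).$$

*In particular, the choice $w=0$ gives $\|L\|^2\le c/N$.*

*Proof.* By (F1), $\|F_T\|^2\le c(D+N)/N^2\le c/N$. Since $F_T$ has $N$ columns, $\|F_T\|_F^2\le c$. Now condition on $Z^t$. By (F1), $\|Z^vF_T\|\le c$. Applying (F3) on the span of $w$ and $\{e_i\}_{i\in H}$ gives

$$\sqrt N\|w-F_Hu\|\le2\|Z^v(w-F_Hu)\|\le2\|Z^v(w-Fu)\|+c\|u\|.$$

Adding $\sqrt N\|F_Tu\|\le c\|u\|$ proves the claim. ∎

The second step is to locate $\operatorname{range}B$. For $f\in\mathbb R^d$, set

$$p(f)=\begin{bmatrix}Z^tf\\Z^vaf\end{bmatrix},\qquad q(f)=\begin{bmatrix}-Z^taf\\Z^vf\end{bmatrix}.$$

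The next lemma shows that $p(f)$ nearly lies in $\operatorname{range}B$ and that $q(f)$ is nearly orthogonal to it. The errors do not involve $\|af\|$.

**Lemma 3.** *There is an event $\mathcal H$, determined by $Z$ and of probability at least $1-ce^{-N/c}$, on which $\|L\|^2\le c/N$, such that every fixed $f$ satisfies*

$$\mathbb E\big[\|(I-\Pi)p(f)\|^2+\|\Pi q(f)\|^2+N\|Lp(f)-af\|^2;\mathcal H\big]\le cD\|f\|^2 .$$

*Proof.* Let $Z_H^t$ consist of the columns of $Z^t$ indexed by $H$, and let $S_{HH}=Z_H^{t\top}Z_H^t/N$. Let $\mathcal H^t$ be the event that $S_{HH}\succeq I/4$ and $\|F_T\|^2\le c/N$. Define $\mathcal H^v$ in the same way from $Z^v$. Let $\mathcal H$ be their intersection with the event of Lemma 2 for $w=0$. The probability bound follows from (F1) and (F3).

On $\mathcal H^t$, put

$$u_f=Z^tf-Z_H^tS_{HH}^{-1}[(S-I)f]_H ,$$

where the last term is zero if $H$ is empty. Then $\|u_f-Z^tf\|^2\le4N\|[(S-I)f]_H\|^2$. Also $Z_H^{t\top}u_f/N=f_H$ exactly, so the large entries of $a$ produce no error:

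$$Fu_f-af=a_T(S-I)f+F_T(u_f-Z^tf).$$

By (F4),

$$\mathbb E\big[\|u_f-Z^tf\|^2+N\|Fu_f-af\|^2;\mathcal H^t\big]\le cD\|f\|^2 .$$

The lower block of $Bu_f-p(f)$ is $Z^v(Fu_f-af)$, and $Z^v$ is independent of $Z^t$. Therefore $\mathbb E[\|Bu_f-p(f)\|^2;\mathcal H^t]\le cD\|f\|^2$. This bounds the first term of the lemma. It also bounds the third, because $LB=F$ gives

$$Lp(f)-af=(Fu_f-af)+L(p(f)-Bu_f).$$

Exchanging the two halves of the data replaces $A$ by $A^\top$. It therefore yields a vector $u_f'$ with $\mathbb E[\|(-A^\top u_f';u_f')-q(f)\|^2;\mathcal H^v]\le cD\|f\|^2$. Since $(-A^\top u_f';u_f')$ is orthogonal to $\operatorname{range}B$, this bounds the second term. ∎

**Proof of Theorem 1.** Take $\mathcal G=\mathcal F\cap\mathcal H$ and $r=y-X\hat\theta_{-m}=Z\delta+\epsilon$. By Lemma 1, the training residual at $\hat\theta_0$ is $u$. Using $F=LB$ and $L=L\Pi$,

$$Q^{1/2}(\theta^{\rm in}-\theta^{\rm gt})=-\delta+Q^{1/2}h+Fu=(LZ\delta-\delta)+L\epsilon+\big[Q^{1/2}h+L(Bu-\Pi r)\big].$$

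On $\mathcal G$ the bracket has squared norm at most $c\eta\|r\|^2/N$. Since $\mathbb E\|r\|^2=2N(\|\delta\|^2+\sigma^2)$, it contributes the last term of (5).

For the signal, let $f=(I+a^2)^{-1}(I+a)\delta$ and $b=(I+a^2)^{-1}(I-a)\delta$. Then $\delta=f-ab=af+b$, so $Z\delta=p(f)+q(b)$. Hence

$$LZ\delta-\delta=-b+(Lp(f)-af)+L\Pi q(b).$$

By Lemma 3, the last two terms contribute at most $cD(\|f\|^2+\|b\|^2)/N$. Here $\|f\|^2+\|b\|^2=2\|(I+a^2)^{-1/2}\delta\|^2$.

For the noise, $F^\top e_i=\frac{a_i}NB^\top(Z^te_i;0)$, so $L^\top e_i=\frac{a_i}N\Pi(Z^te_i;0)$. Since $(1+a_i^2)(Z^te_i;0)=p(e_i)-a_iq(e_i)$,

$$L^\top e_i=\frac{a_i}{N(1+a_i^2)}\Big[p(e_i)-(I-\Pi)p(e_i)-a_i\Pi q(e_i)\Big].$$

The inner product of the first term with $\epsilon$ is $(a_i\xi_i^t+a_i^2\xi_i^v)/(1+a_i^2)$, as in (4). By Lemma 3 and independence of the noise, the other terms contribute at most

$$\sigma^2\sum_i\frac{a_i^2}{N^2(1+a_i^2)^2}\,cD(1+a_i^2)=\frac{c\sigma^2D^2}{N^2}.$$

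This proves (5). Formula (6) follows from the covariances of $\xi^t$ and $\xi^v$. ∎

For Theorem 2 we need to know how strongly one client constrains the base model.

**Lemma 4.** *Fix $f$, and let $\gamma^2=f^\top(I-a)^2(I+a^2)^{-1}f$. Every event $\mathcal A$ of probability at least $1-e^{-N}$ satisfies*

$$\mathbb E[\|(I-\Pi)Zf\|^2;\mathcal A]\ge N\gamma^2/c-cNe^{-N/c}\|f\|^2 .$$

*Proof.* Assume $\gamma>0$. Let $w=(I-aS)f$ and $b=(I+a^2)^{-1}(I-a)f$. Writing the points of $\operatorname{range}B$ as $B(Z^tf+u)$ gives

$$\|(I-\Pi)Zf\|^2=\min_u\big(\|u\|^2+\|Z^v(w-Fu)\|^2\big).$$

We have $\mathbb E\,b^\top w=\gamma^2=\|b\|^2+\|ab\|^2$, and (F4) gives $\mathbb E(b^\top w)^2\le c\gamma^2\|f\|^2$.

Let $\mathcal A'$ be the intersection of $\mathcal A$, the event of Lemma 2 for this $w$, and the event $\|Z^tab\|\le2\sqrt N\|ab\|$. On $\mathcal A'$, the minimizing $u$ gives

$$b^\top w=b^\top(w-Fu)+\frac{(Z^tab)^\top u}N\le\frac{c\gamma}{\sqrt N}\|(I-\Pi)Zf\| .$$

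By Cauchy–Schwarz, $\mathbb E[b^\top w;\mathcal A']\ge\gamma^2-c\gamma\|f\|e^{-N/c}$. Combine the two inequalities, divide by $\gamma$, and apply Jensen's inequality with $(x-y)_+^2\ge x^2/2-y^2$. ∎

**Proof of Theorem 2.** From here on, $Q$ is the reference covariance. We may assume that the stated probability bound is positive, so $M\le e^{N/c}$. The hypothesis $\nu\le1/c$ gives $\omega^2\ge c/M$. Hence $\omega$ dominates the exponentially small term in Lemma 4.

*Step 1: the free directions have small variance.* Let $U$ hold the top $k$ eigenvectors of $Q$, scaled so that $U^\top QU=I_k$. Put

$$\Gamma_j=U^\top X_j^\top(I-\Pi_j)X_jU\;\mathbf 1\{\|X_jU\|^2\le c(N+k)\}.$$

By (F1), Lemma 4 and (7), $\sum_j\mathbb E\Gamma_j\succeq(\omega MN/c)I$. By (F5), $\sum_j\Gamma_j\succeq(\omega MN/c)I$ except with probability $ke^{-\omega MN/(c(N+k))}$. Since $N+k\le\nu\omega MN$, half of this lower bound survives the removal of any one term.

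Split a vector as $w=w_{\le k}+w_{>k}$ in the eigenbasis of $Q$. Apply (F1) to all $2MN$ rows $Q^{-1/2}x$. Except with probability $e^{-2MN}$, all $w$ satisfy

$$\sum_j\|X_jw_{>k}\|^2\le c(\tau_k+MN\lambda_{k+1})\|w\|^2\le c\tau_k\|w\|^2.$$

If $w\in\operatorname{range}P_m$, then $(I-\Pi_j)X_jw=0$ for $j\ne m$. Consequently,

$$\frac{\omega MN}c\|w_{\le k}\|_Q^2\le\sum_{j\ne m}\|(I-\Pi_j)X_jw_{\le k}\|^2\le\sum_j\|X_jw_{>k}\|^2\le c\tau_k\|w\|^2.$$

Together with $\lambda_{k+1}\le\tau_k/(2MN)$, this gives

$$\|w\|_Q^2\le\frac{c\tau_k}{\omega MN}\|w\|^2\qquad\text{for all } m\text{ and all }w\in\operatorname{range}P_m.\tag{8}$$

*Step 2: the bound on $\eta_m$.* By (8), $\|C_m\|\le c\tau_k/(\omega MN)$. The range of $P_m$ has codimension at most $MN$, and $C_m\preceq\kappa Q$. Therefore

$$\operatorname{tr}C_m\ge\frac{\tau_k-MN\lambda_{k+1}}\kappa\ge\frac{\tau_k}{2\kappa},\qquad \operatorname{tr}C_m^2\le k\|C_m\|^2+\kappa^2\sum_{i>k}\lambda_i^2 .$$

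These bounds give $\eta_m\le c\nu/M$. Intersect with the events $\mathcal F$ of all clients. Lemma 1 then applies to every client, so $\mathcal L(\hat\theta_0)=0$.

*Step 3: the base model.* The vector $\hat\theta_0$ is linear in the labels. For labels $y_j=X_j\bar\theta$ it equals $(I-P_0)\bar\theta$, where $P_0$ projects onto the directions left free by all clients. For labels that vanish outside client $m$ it equals $h_m(y_m)$, by Lemma 1. Thus

$$\hat\theta_0-\bar\theta=-P_0\bar\theta+\sum_mh_m(X_m\zeta_m+\epsilon_m).$$

Given the features, the summands are independent and centered. Also $\mathbb E\|X_m\zeta_m+\epsilon_m\|^2\le2N(\kappa\Delta^2+\sigma^2)$. Apply (8) to $P_0\bar\theta$, and the first two bounds of Lemma 1 to the summands. This proves (i).

*Step 4: the personalized models.* We have $W_m(I+a_m^2)^{-1}\preceq2\kappa Q$ and $\omega M\ge4\kappa$. Hence the federation without client $m$ satisfies (7) with $\omega/2$. Steps 1–3 give an event $\mathcal G_{-m}$, determined by the other clients' features, with $\mathbb E[\|\hat\theta_{-m}-\bar\theta\|_Q^2;\mathcal G_{-m}]\le c\varepsilon$.

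Apply Theorem 1 on $\mathcal G_{-m}\cap\{\eta_m\le c\nu/M\}$, and substitute $\delta_m=Q_m^{1/2}\zeta_m+Q_m^{1/2}(\bar\theta-\hat\theta_{-m})$. Since $\|(I+a_m^2)^{-1}(I-a_m)\|\le\sqrt2$, the second summand and the last term of (5) cost at most $c\varepsilon$. Let $\mathcal G$ be the intersection of all the events used, over all $m$. A union bound completes the proof. ∎

**Proof of Theorem 3.** Assume $\mathcal R^*>0$. Let $f_m=Q_m^{1/2}(\theta_m^{\rm gt}-\theta_0^*)$ and $g_m=(I-a_m)f_m$. Then $\sum_m\|g_m\|^2=M\mathcal R^*$, and optimality of $\theta_0^*$ gives $\sum_mQ_m^{1/2}(I-a_m)g_m=0$. With $\phi_m$ denoting the error vector (2), it follows that

$$-\sum_mg_m^\top\phi_m=M\mathcal R^*-s+w^\top(\theta_0-\theta_0^*),\tag{9}$$

where

$$s=\sum_m(a_mg_m)^\top\big[(S_m-I)f_m+\xi_m^t\big],\qquad w=\sum_mQ_m^{1/2}(S_m-I)a_mg_m .$$

Neither $s$ nor $w$ depends on $\theta_0$, and both are sums of independent centered terms. By (F4),

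$$\mathbb Es^2\le\frac{c\bar a^2M\mathcal R^*(\Delta_*^2+\sigma^2)}N,\qquad\mathbb E\|w\|^2\le\frac{c\bar a^2M\mathcal R^*\bar\tau}N .$$

Apply Markov's inequality to each at level $\pi/2$. The left side of (9) is at most $(M\mathcal R^*\sum_m\|\phi_m\|^2)^{1/2}$. Dividing by $M\sqrt{\mathcal R^*}$ gives the claim. ∎

**Proof of Corollary 1.** (a) We have $|\alpha|\asymp J^\beta$ and $D_m\le J+\alpha^2\sum_{i>J}\lambda_i^2\le cJ$. For either sign of $\alpha$ and every $i$,

$$\frac{(1-\alpha\lambda_i)^2}{1+\alpha^2\lambda_i^2}\ge\frac1{cJ^2}\ge\frac1N,$$

so we may take $\omega=1/N$. Let $k=\lceil(8MN)^{1/\beta}\rceil$. Then $\lambda_{k+1}\le1/(4MN)$ and $1/2\le\tau_k\le c$, so $r_k(Q)\ge2MN$. Also $1/R_k(Q)\le c(k^{1-2\beta}+1/d)$. Hence

$$\nu\le cN^2\big[(MN)^{1/\beta-1}+M^{-1}\big]+c/N\le c/N,\qquad\varepsilon\le c/N,$$

and the failure probability in Theorem 2 tends to zero. Finally,

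$$\|(I+a_m^2)^{-1}(I-a_m)Q^{1/2}\zeta_m\|^2\le2\|(I+a_m^2)^{-1/2}Q^{1/2}\zeta_m\|^2\le\max_i\frac{2\lambda_i}{1+\alpha^2\lambda_i^2}\le\frac1{|\alpha|}.$$

Theorem 2(ii) now bounds the risk by $c(J^{-\beta}+J/N)\le cN^{-\beta/(1+\beta)}$. Theorem 2(i) gives the norm bound.

(b) We use Assouad's method [19]. Let $\rho^2=2^{-1-\beta}/N$. Let the coordinates $i\le J$ of $\zeta_m$ be $\pm\rho/\sqrt{\lambda_i}$ with independent uniform signs, and let the others vanish. Then $\|\zeta_m\|^2\le\rho^2J^{1+\beta}\le1$.

Flipping one sign changes only the law of client $m$'s data, with Kullback–Leibler divergence $4N\rho^2\le1$. By Pinsker's inequality, any guess of that sign is wrong on $\mathcal G$ with probability at least $\frac12(1-2^{-1/2}-\mathbb P(\mathcal G^c))$. Each wrong sign costs at least $\rho^2$, so the risk is at least $J\rho^2/c$.

(c) Let $\zeta_m=(\pm e_1\pm e_2)/\sqrt2$ with independent uniform signs. Since $\lambda_1-\lambda_2\ge1/2$, every $\alpha$ satisfies

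$$\sum_{i\le2}\lambda_i(1-\alpha\lambda_i)^2\ge(1+\alpha^2)/c .$$

The claim for newcomers follows from (3), because $\zeta_m$ is centered and independent of $\hat\theta_{-m}$.

In Theorem 3, take $\theta_0^*$ to be the average of the $\theta_m^{\rm gt}$, so $\|\theta_0^*-\bar\theta\|\le1$. The empirical variances of the first two coordinates tend to $1/2$ in probability. Hence $\mathcal R^*\ge(1+\alpha^2)/c$ with probability $1-o(1)$. Apply Theorem 3 with $\pi=0.05$, $\bar a\le2|\alpha|$ and $\bar\tau,\Delta_*\le c$. ∎

## IV. Conclusions

An interpolating MAML base model can be nearly optimal on fresh data and still carry a separate correction for every client that trained it. The client's own gradient step applies that correction, dividing the one-step bias by $I+\alpha^2Q_m^2$. This makes a single step minimax optimal for power-law spectra, and the large norm of the interpolator is necessary for it.

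The results concern linear models with local effective dimension $D_m$ below $N/c$. They also rely on the fixed data split of [1], with each participant personalizing on the same training half that it used during federation. Whether nonlinear base models show the same effect remains open.
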